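\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adversarial Sleeping Bandits with Multiple Plays:\\ Minimax and Availability-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of playing $k$ out of $N$ arms for $T$ rounds when losses are adversarial and the available sets are i.i.d.\ from an unknown, possibly correlated, distribution. It is $\min\{kT,\sqrt{kNT}\}$ for $k\le N/2$, and $d\min\{T,\sqrt{T\ln(eN/d)}\}$ for $k>N/2$, where $d=N-k$. This improves the $\bigO(kN^2\sqrt{T\log T})$ bound of Yuan, Woon and Coba and drops their independence assumption. For $k=1$ it removes all logarithmic factors from the bound of Schneider and Zimmert. When arms are available independently, we also find the optimal regret for each individual availability vector under which at least $2k$ arms are available on average. The algorithms run in polynomial time and know neither the distribution nor the horizon.
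\end{abstract}

\section{Introduction}

A large recommendation system usually narrows its catalog to a short list before a more expensive model ranks that list \cite{covington}. Choosing the list online is a bandit problem with three complications. Several items are chosen at once, user preferences drift, and items go out of stock. Yuan, Woon and Coba \cite{yuan} modeled this as an adversarial sleeping bandit with multiple plays. For $N$ independently available arms, $k$ plays per round and $T$ rounds, they gave the regret bound $\bigO(kN^2\sqrt{T\log T})$.

Multiple plays are well understood when no arm sleeps. For long enough horizons the optimal regret has order $\sqrt{kNT}$ if $k\le N/2$ \cite{abl,toprank}, and order $(N-k)\sqrt{T\log(N/(N-k))}$ otherwise \cite{zlw,koolen}.

Stochastic availability was introduced in \cite{kanade}. Neu and Valko \cite{neuvalko} obtained $\tilde\bigO((kNT)^{2/3})$ regret for general combinatorial actions. For a single play, Saha, Gaillard and Valko \cite{saha} obtained $\tilde\bigO(N^2\sqrt T)$ under independent availability. Schneider and Zimmert \cite{sz}, whose work is the closest to ours, improved this to $\tilde\bigO(\sqrt{NT})$ for every availability distribution. For several plays one can also use algorithms for adversarial linear contextual bandits \cite{lwz,erven}, whose guarantees give $\tilde\bigO(kN\sqrt T)$ at best after rescaling the losses.

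These results leave open whether unknown availability makes the problem harder than its non-sleeping version. Our contributions are the following: 1) we show that it costs only a universal constant factor, for all $N$, $k$ and $T$ and under arbitrary correlation between arms (Theorem~\ref{thm:main}); 2) in the independent model of \cite{yuan}, we give one algorithm that is optimal up to a constant for every availability vector of total mass at least $2k$, even against learners who know that vector (Theorem~\ref{thm:ind}); and 3) we prove that $n$ available sets determine the selection probabilities of all $N!$ rankings simultaneously to $\ell_1$ accuracy $\bigO(\sqrt{kN/n})$ (Lemma~\ref{lem:uc}). The last statement is the main technical step. A union bound gives only $\bigO(k\sqrt{N\log N/n})$.

\section{Motivation and Problem Setup}

Two features of real catalogs motivate the two theorems. First, stock-outs are correlated, because items share suppliers and seasons. Second, most items in a long-tailed catalog are rarely in stock, and a good guarantee should charge little for them.

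\textbf{Problem setup:} Let $1\le k<N$ and $d=N-k$. In round $t$ the learner sees an available set $S_t\subseteq[N]$ and selects $\Omega_t\subseteq S_t$ with $|\Omega_t|=\min(k,|S_t|)$. It then suffers and observes $\ell_t(i)\in[0,1]$ for each $i\in\Omega_t$.

\textbf{Assumptions:} The losses are arbitrary but fixed before play. The sets $S_t$ are i.i.d.\ from an unknown distribution $D$ on subsets of $[N]$. Independence between arms is assumed only in Theorem~\ref{thm:ind}.

As in \cite{yuan}, the regret is
\[
R_T=\max_\pi\E\Big[\sum_{t=1}^T\sum_{i\in\Omega_t}\ell_t(i)-\sum_{t=1}^T\sum_{i\in\pi(S_t)}\ell_t(i)\Big],
\]
where $\pi$ ranges over all maps from available sets to feasible selections.

For a ranking $\sigma$ of $[N]$, let $\tp_\sigma(S)$ be the first $\min(k,|S|)$ arms of $S$. The best policy is $\tp_{\sigma^\star}$, where $\sigma^\star$ sorts the arms by total loss. Define
\[
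v_D(\sigma)=\E_{S\sim D}\one_{\tp_\sigma(S)},\qquad B(D)=\operatorname{conv}\{v_D(\sigma):\sigma\text{ a ranking}\}.
\]
Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\section{Algorithm}

\begin{algorithm}[ht]
\caption{Ranking with loss tokens}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $N$, $k$, and one of the Rules A, B, C below.
\STATE Play any feasible set in the first round.
\FOR{phases of length $n=1,2,4,\dots$}
\STATE Set $L_1=0$ and number the rounds of the phase $s=1,\dots,n$.
\FOR{$s=1$ {\bfseries to} $n$}
\STATE Apply the rule to $L_s$ to get a distribution $\mu_s$ over rankings.
\STATE Receive $S_s$, draw $\sigma_s\sim\mu_s$ and play $\Omega_s=\tp_{\sigma_s}(S_s)$. Set $I_{s,s}(i)=\one\{i\in\Omega_s\}$.
\STATE For each $t<s$, draw a fresh $\sigma_{t,s}\sim\mu_t$ and set $I_{t,s}(i)=I_{t,s-1}(i)\one\{i\notin\tp_{\sigma_{t,s}}(S_s)\}$.
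\STATE Set $c_s(i)=\sum_{t\le s}\ell_t(i)I_{t,s}(i)$ and $L_{s+1}=L_s+c_s$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, playing arm $i$ in round $t$ creates a \emph{token}, and $I_{t,s}(i)$ indicates that it is alive in round $s$. A live token charges the observed loss $\ell_t(i)$ once per round. It dies when the policy of round $t$, replayed on a new available set, selects $i$ again. Its mean lifetime is therefore the inverse of the unknown probability of selecting $i$. This estimator combines geometric resampling \cite{neubartok} with the counting of asleep times in \cite{neuvalko}. We freeze the whole policy of round $t$ and resample it on later available sets.

\textbf{Rule A (for $k\le N/2$):} Let $\hat D$ be the empirical distribution of the $n$ sets seen before the phase. With $\eta=1/\sqrt{8n}$, put
\[
w(L)=\argmin_{x\in B(\hat D)}\Big\{\ip{L}{x}-\frac2\eta\sum_i\sqrt{x_i}\Big\}.
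\]
Choose any $\mu_s$ with $\E_{\sigma\sim\mu_s}v_{\hat D}(\sigma)=w(L_s)$. The regularizer is the one used for non-sleeping arms in \cite{abl}. Passing to the set of mean actions follows \cite{hanna,erven}.

\textbf{Rule B (for $k>N/2$):} Rounds with at most $k$ available arms offer no choice. They are played without any update and do not count toward the phase. In the other rounds, rank the arms by increasing $\eta L_s(i)+\xi_i$, where the $\xi_i$ are independent standard logistic variables and $\eta=\min\{1,\sqrt{\ln(eN/d)/n}\}$. This is a perturbed leader in the sense of \cite{kv}.

\textbf{Rule C (for independent availability and any $k$):} Follow Rule A, but let $\hat D$ be the product distribution whose marginals $\hat a_i$ are the availability frequencies in the $n$ earlier sets.

\textbf{Time complexity of Algorithm~\ref{alg}:} A round draws at most $n$ rankings. Minimizing a linear function over $B(\hat D)$ takes one sort and one evaluation of $v_{\hat D}$. That evaluation is an average under Rule A and an $\bigO(kN)$ dynamic program under Rule C. The ellipsoid method \cite{gls} thus finds, in time polynomial in $N$ and $n$, a mixture of rankings whose mean is within $n^{-2}$ of $w(L_s)$ in $\ell_1$. We analyze exact solutions. The tolerance only adds $n^{-2}$ to $\Delta$ in Eq.~\eqref{eq:phase}, and hence $\bigO(1)$ to the total regret.

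\section{Theoretical Results}

\begin{theorem}\label{thm:main}
Define
\[
r(N,k,T)=\begin{cases}\min\{kT,\sqrt{kNT}\},&k\le N/2,\\[2pt] d\min\{T,\sqrt{T\ln(eN/d)}\},&k>N/2.\end{cases}
\]
For every $D$, $T$ and loss sequence, Algorithm~\ref{alg} with Rule A (if $k\le N/2$) or Rule B (if $k>N/2$) satisfies $R_T\le C\,r(N,k,T)$. Conversely, every algorithm has $R_T\ge c\,r(N,k,T)$ for some loss sequence, even if all arms are always available.
\end{theorem}

\begin{proof}
Fix a phase and condition on everything before it. The indices $t,u$ range over the rounds of the phase that are actually played, of which there are at most $n$. For the analysis, append virtual rounds in which fresh sets are drawn and Steps 8 and 9 continue, but no token is created. Let $\mathcal F_s$ be the history through round $s$, and let $p_t(i)=\Prob(i\in\Omega_t\mid\mathcal F_{t-1})$.

\textbf{The cost of delayed charges:} Fix an arm and omit it from the notation. Set $I_{t,s}=0$ for $s<t$, and
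\[
X_t=I_{t,t},\quad G_t=\sum_sI_{t,s},\quad Q_s=\sum_tI_{t,s},\quad Y_{t,s}=\sum_{r=t}^sQ_r,\quad K_t=\sum_{s\ge t}I_{t,s}Y_{t,s}.
\]
Note that $L_{s+1}-L_t\le Y_{t,s}$.

\begin{lemma}\label{lem:token}
\emph{(a)} $\E[G_t\mid\mathcal F_{t-1}]=\one\{p_t>0\}$.

\emph{(b)} If $g_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable, then $\E\sum_tg_tp_tK_t\le4\big(n\,\E\sum_tg_t^2\big)^{1/2}$.

\emph{(c)} $\E\sum_tp_t(K_t-X_t)\le8\,\E\sum_t(1-p_t)$.
\end{lemma}

\begin{proof}
Given the past, a live token from round $t$ survives each later round with probability $1-p_t$. Hence
\begin{equation}\label{eq:memory}
p_t\,\E\Big[\sum_{s\ge r}I_{t,s}\Bigm|\mathcal F_r\Big]=I_{t,r}\qquad(r\ge t).
\end{equation}
Taking $r=t$ gives (a). Let $W_{t,u}=\sum_rI_{t,r}I_{u,r}$ be the overlap of two tokens. Since $K_t=\sum_{r\ge t}Q_r\sum_{s\ge r}I_{t,s}$, Eq.~\eqref{eq:memory} gives
\begin{equation}\label{eq:overlap}
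\E[g_tp_tK_t]=\E\Big[g_t\sum_uW_{t,u}\Big].
\end{equation}
We have $W_{t,t}=G_t$. For $u<t$ we have $W_{t,u}\le I_{u,t}G_t\le I_{u,t-1}G_t$, so $\E[W_{t,u}\mid\mathcal F_{t-1}]\le I_{u,t-1}$. Summing over the diagonal and over both orders of each pair,
\[
\E\sum_{t,u}g_tW_{t,u}\le\E\sum_tg_t+\E\sum_{u<t}(g_t+g_u)I_{u,t-1}\le2\,\E\sum_tg_t+\E\sum_tg_tQ_{t-1}.
\]
The case $g_t\equiv1$ shows $\E\sum_rQ_r^2\le3n$. Cauchy--Schwarz now proves (b), because $2+\sqrt3<4$.

For (c), the pairs with $t\ge u+2$ satisfy $\sum_{t\ge u+2}\E W_{t,u}\le\E(G_u-X_u)\le\E(1-p_u)$. For $t=u+1$ and $p_t>0$, Eq.~\eqref{eq:memory} gives
\[
\E[W_{t,u}\mid\mathcal F_u]\le\frac{\E[I_{u,t}X_t\mid\mathcal F_u]}{p_t}\le\min\Big\{1,\frac{1-p_u}{p_t}\Big\}\le(1-p_u)+(1-p_t),
\]
and the overlap vanishes if $p_t=0$. Thus $\E\sum_{t\ne u}W_{t,u}\le6\,\E\sum_t(1-p_t)$. Finally, $\E(G_t-p_tX_t)\le\E(1-p_t^2)\le2\,\E(1-p_t)$. Insert both bounds in Eq.~\eqref{eq:overlap}.
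\end{proof}

By (a), the total charge is integrable and $\E\sum_sc_s\le\sum_t\ell_t$ coordinatewise. So if vectors $x_s\in[0,1]^N$ and a fixed $v\ge0$ satisfy $\sum_s\ip{x_{s+1}-v}{c_s}\le\Gamma$ almost surely, then
\begin{equation}\label{eq:basic}
\E\sum_t\ip{x_t-v}{\ell_t}\le\Gamma+\E\sum_{t,i}\ell_t(i)\Big[x_t(i)-\sum_sI_{t,s}(i)x_{s+1}(i)\Big].
\end{equation}

\textbf{Upper bound for Rule A:} We need to know that charging one arm never lowers the weight of another. This is a monotonicity property of separable minimization over a polymatroid (see \cite{fujishige} for the general theory), and we prove the form we use.

\begin{lemma}\label{lem:mono}
If $L'\ge L$, $w=w(L)$ and $w'=w(L')$, then $w_i-w_i'\le2\eta w_i^{3/2}(L_i'-L_i)$ for all $i$.
\end{lemma}

\begin{proof}
Discard the arms that are never available under $\hat D$. The other coordinates of $w$ and $w'$ are positive, since the square root has infinite slope at $0$. The function $f(A)=\E_{S\sim\hat D}\min(k,|S\cap A|)$ is submodular, and every $x\in B(\hat D)$ satisfies $x(A):=\sum_{j\in A}x_j\le f(A)$, with equality for the full set.

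Put $y_j=L_j-1/(\eta\sqrt{w_j})$ and define $y'$ likewise. By first-order optimality, $w$ minimizes $\ip yx$ over $B(\hat D)$. Equivalently, it maximizes $\int_{\min y}^{\max y}x(\{j:y_j\le\lambda\})\,d\lambda$. Ranking by increasing $y$ attains $x(A)=f(A)$ on all these level sets at once, so $w$ does too. The same holds for $w'$ and $y'$.

Suppose $y_i'<y_i$. Let $A=\{j:y_j\le y_i'\}$ and $A'=\{j:y_j'\le y_i'\}$, so that $i\in A'\setminus A$. Each $j\in A'\setminus A$ has $y_j'<y_j$ and $L_j'\ge L_j$, hence $w_j'<w_j$. This contradicts
\[
w(A'\setminus A)\le f(A\cup A')-f(A)\le f(A')-f(A\cap A')\le w'(A'\setminus A).
\]
Therefore $y_i'\ge y_i$, which means $w_i'\ge w_i(1+\eta\sqrt{w_i}(L_i'-L_i))^{-2}$. Conclude with $(1+z)^{-2}\ge1-2z$.
\end{proof}

Write $w_s=w(L_s)$ and
\[
\Delta=\max_\sigma\|v_D(\sigma)-v_{\hat D}(\sigma)\|_1,\qquad \hat V=\max_{x\in B(\hat D)}\sum_i\sqrt{x_i}.
\]
Then $\|p_t-w_t\|_1\le\Delta$, so the regret of the phase is at most $2n\Delta+\E\sum_t\ip{w_t-v_{\hat D}(\sigma^\star)}{\ell_t}$.

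The be-the-leader inequality \cite[Lemma 3.1]{cbl} says that if each $x_s$ minimizes $\ip{L_s}{\cdot}+\phi$ over a fixed set containing $v$, then $\sum_s\ip{x_{s+1}-v}{c_s}\le\phi(v)-\phi(x_1)$. Hence Eq.~\eqref{eq:basic} applies with $x_s=w_s$, $v=v_{\hat D}(\sigma^\star)$ and $\Gamma=2\hat V/\eta$.

On the event $p_t(i)<w_t(i)/2$, the bracket in Eq.~\eqref{eq:basic} is at most $w_t(i)\le2|w_t(i)-p_t(i)|$. These terms total at most $2n\Delta$. On the complementary event, Lemma~\ref{lem:token}(a) lets us replace $w_t(i)$ by $w_t(i)G_t(i)$ inside the expectation. By Lemma~\ref{lem:mono}, the bracket becomes
\[
\sum_sI_{t,s}(i)\big(w_t(i)-w_{s+1}(i)\big)\le2\eta w_t(i)^{3/2}K_t(i)\le4\eta\sqrt{w_t(i)}\,p_t(i)K_t(i).
\]
By Lemma~\ref{lem:token}(b), these terms total at most $16\eta\sum_i(n\,\E\sum_tw_t(i))^{1/2}$. This is at most $16\eta n\hat V$, since the time average of $\E w_t$ lies in $B(\hat D)$. With $\eta=1/\sqrt{8n}$ we obtain, for any $\hat D$ fixed before the phase,
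\begin{equation}\label{eq:phase}
\text{regret of the phase}\le4n\Delta+12\hat V\sqrt n.
\end{equation}
Cauchy--Schwarz gives $\hat V\le\sqrt{kN}$. The other term is controlled by the next lemma, which we prove after the theorem.

\begin{lemma}\label{lem:uc}
For every $D$, the empirical distribution of $n$ independent samples satisfies $\E\Delta\le C\sqrt{kN/n}$.
\end{lemma}

Summing Eq.~\eqref{eq:phase} over the phases gives $R_T\le k+C\sqrt{kNT}$. The bound $R_T\le kT$ is trivial.

\textbf{Upper bound for Rule B:} Condition on which rounds have more than $k$ available arms. In those rounds the sets are i.i.d.\ and the losses are fixed, and the other rounds have no regret. We may thus assume $|S|>k$ always, and bound the regret against the fixed ranking $\sigma^\star$.

Let $p(L)$ be the vector of selection probabilities under Rule B, so that $p_t=p(L_t)$ and $\sum_i(1-p_t(i))=d$. Apply be-the-leader for each fixed $(S,\xi)$ with $\phi=\ip{\xi}{\cdot}/\eta$, and average over $(S,\xi)$. Passing to complements, which have $d$ elements, and using $\E\xi=0$, we get Eq.~\eqref{eq:basic} with $x_s=p(L_s)$, $v=v_D(\sigma^\star)$ and
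\[
\eta\Gamma=\E\max_{|A|=d}\sum_{i\in A}\xi_i\le d\lambda+N\E(\xi_1-\lambda)_+\le d\lambda+Ne^{-\lambda}=d\ln(eN/d),
\]
where $\lambda=\ln(N/d)$.

Fix $i$ and $t$, and let $F(y)$ be the probability of selecting $i$ after $y$ is added to $L_t(i)$. Given $S$ and the other perturbations, this probability is either $0$ or a logistic function $\varrho$ with derivative $-\eta\varrho(1-\varrho)$. Hence $0\le-F'\le\eta\min(F,1-F)$. For $y\ge1$ it follows that
\[
F(0)-F(1)\le(e^\eta-1)(1-F(0))\le2\eta(1-F(0)),\qquad F(1)-F(y)\le\eta F(0)(y-1).
\]
Charges to other arms only help $i$, and $Y_{t,s}(i)\ge1$ whenever $I_{t,s}(i)=1$. The bracket in Eq.~\eqref{eq:basic} therefore has expectation at most
\[
\E\big[2\eta(1-p_t(i))G_t(i)+\eta p_t(i)(K_t(i)-G_t(i))\big].
\]
Since $G_t\ge X_t$, Lemma~\ref{lem:token}(a,c) bounds the regret of the phase by $d\ln(eN/d)/\eta+10\eta dn$. It is also at most $dn$, because each $k$-subset of $[N]$ has at most $d$ arms outside any other. So it is at most $11d\sqrt{n\ln(eN/d)}$ in all cases. Summing over the phases, and using $R_T\le dT$, finishes the upper bound.

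\textbf{Lower bound:} For long horizons this is known \cite{toprank,zlw,koolen}; we cover every $T$. For $k\le N/2$ it is the case $a_i\equiv1$ of Theorem~\ref{thm:ind} below.

For $k>N/2$, let all losses be independent fair bits, so that any learner has expected loss $kT/2$. Form $d$ disjoint groups of $g=\lfloor N/d\rfloor\ge2$ arms, and let the comparator omit the worst arm of each group. Split the rounds into $b=\min\{T,\lfloor\log_2g\rfloor\}$ blocks of length at least $T/(2b)$. The centered block sums have independent uniform signs, which are independent of their absolute values if ties are broken by coins. By Khintchine's inequality, the expected absolute values for one arm add up to some $M\ge\sqrt{bT}/4$. With probability at least $1-(1-2^{-b})^g\ge1-1/e$, a given group has an arm whose signs are all positive. Pick that arm if it exists, and the first arm otherwise. The expected centered loss of the picked arm is at least $(1-2/e)M$. The expected regret is thus at least $cd\sqrt{bT}\ge c\,r(N,k,T)$.
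\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
We approximate a ranking by its restrictions to random subsets of arms, in the spirit of Maurey's empirical method \cite{pisier}. Direct chaining would pay at least $\sqrt{kN}$ at each of $\log k$ sampling rates. We instead isolate one correction $Z$ that is shared by all rates. The remaining error decays with the exponent $3/4$ familiar from Bahadur's representation of quantiles \cite{bahadur}, and the contributions become summable.

Let $\Theta$ be the finite set of pairs $\theta=(\sigma,b)$ with $b\in\{\pm1\}^N$, and let $g_j(\theta)=\sum_{i\in\tp_\sigma(S_j)}b_i$. For a standard Gaussian $\gamma\in\mathbb R^n$, put $\mathcal X_\theta=n^{-1/2}\ip{\gamma}{g(\theta)}$. Symmetrization gives $\E\Delta\le\sqrt{2\pi/n}\,\E\max_\theta\mathcal X_\theta$. It suffices to fix $S_1,\dots,S_n$ and prove
\begin{equation}\label{eq:goal}
\E\max_\theta\mathcal X_\theta\le C\sqrt{kN}.
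\end{equation}
We write $\|F\|_n^2=\frac1n\sum_j|F_j|^2$, where $|\cdot|$ is the Euclidean norm for vectors and the supremum norm for functions.

\textbf{Step 1: a covering bound.} Let $R\subseteq[N]$, let $H\ge1$ be an integer and let $\epsilon\in(0,1]$. The $j$th \emph{list} of $\theta$ consists of the first $H$ arms of $S_j\cap R$ in the order $\sigma$ (all of them if there are fewer), with their signs. We claim there is a net of at most $\exp(C|R|\ln(2H/\epsilon))$ parameters such that every $\theta$ has the same lists as some net point for all but $\epsilon n$ indices $j$.

Assume $\nu=|R|\ge1$. We first count the possible lists on $u$ given indices. Give the arms of each list the scores $H,H-1,\dots$, give all other arms $0$, and add the scores over the $u$ lists. The result is a nonnegative integer vector on $R$ with sum at most $uH^2$, and it determines the unsigned lists. Indeed, suppose $\sigma$ and $\sigma'$ give the same vector, and take its inner product with positive weights that decrease strictly along $\sigma$. The list of $\sigma$ uniquely maximizes each of the $u$ summands, so $\sigma'$ has the same lists. With signs, there are at most $2^\nu\binom{uH^2+\nu}{\nu}\le(2e(1+uH^2/\nu))^\nu$ possibilities.

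Now use Dudley's packing argument \cite{dudley}. Take a maximal family of parameters whose lists differ pairwise on more than $\epsilon n$ indices. It is a net. If its size is $m\ge2$, then $u=\lceil2\ln m/\epsilon\rceil$ random indices separate all pairs with positive probability. The count above shows that $y=(\ln m)/\nu$ satisfies $y\le\ln(4eH^2/\epsilon)+\ln(1+y)$, which proves the claim.

\textbf{Step 2: a shared correction.} Extend every ordered set $S_j$ by the dummy arms $N+1,N+2,\dots$, in this order and with $b_i=0$. Give every arm independent uniform labels $U_i,U_i'\in[0,1]$. For $s\ge0$ define
\[
m_s=\min(2^s,k),\quad q_s=\frac{m_s}k,\quad R_s=\{i:U_i\le q_s\},\quad R_s'=\{i:U_i'\le q_s\},\quad\beta_s=k2^{-3s/4}.
\]
Fix $(j,\theta)$, and let $i_1,i_2,\dots$ be the extended ordered set. With $e_v=(1,b_{i_v})\in\mathbb R^2$, put
\[
P(u)=\sum_{v\le u}e_v,\qquad P_s(u)=\frac1{q_s}\sum_{v\le u}e_v\one\{i_v\in R_s\},\qquad M_s=P-P_s.
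\]
Define $P_s'$ and $M_s'$ in the same way from $R_s'$. Superscripts $(1)$ and $(2)$ denote coordinates. Note that $P(k)=(k,g_j(\theta))$.

Let $\alpha_s$ be the position of the $m_s$th member of $R_s$, and let $\alpha_{-1}=0$. For $s\ge0$, the variable $\alpha_s$ has mean $k$ and variance $k^2(1-q_s)/m_s\le k^22^{-s}$. When the labels are revealed in order of position, $M_s$ and $M_s'$ are martingales whose increments have second moment at most $2(1-q_s)/q_s\le2k2^{-s}$. Thus, for any two stopping times $\alpha,\alpha'\in\{k,\alpha_s,\alpha_{s-1}\}$,
\begin{equation}\label{eq:mart}
\E|M_s(\alpha)-M_s(\alpha')|^2\le2k2^{-s}\,\E|\alpha-\alpha'|\le C\beta_s^2,
\end{equation}
and the same holds for $M_s'$. Define
\[
z_s=M_s(\alpha_s)-M_s(\alpha_{s-1}),\qquad Z=\sum_{s\ge0}z_s,\qquad\zeta_s=(P_s'-P_s)(\alpha_s)-(P_s'-P_s)(\alpha_{s-1}).
\]
The sum is finite, because $z_s=0$ once $2^s\ge k$. Writing $\E'$ for expectation over $U'$, we have $z_s=\E'\zeta_s$. Also $\E|\zeta_s|^2\le C\beta_s^2$, by Eq.~\eqref{eq:mart} and $P_s'-P_s=M_s-M_s'$.

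Let $O_s=\sum_{r\le s}\big(P_r(\alpha_r)-P_r(\alpha_{r-1})\big)-P_s(\alpha_s)$. Telescoping gives $M_s(\alpha_s)=\sum_{r\le s}z_r+O_s$, and so
\begin{equation}\label{eq:decomp}
(k,g_j(\theta))=P_s(k)+Z+O_s+E_s,\qquad E_s=M_s(k)-M_s(\alpha_s)-\sum_{r>s}z_r.
\end{equation}
Eq.~\eqref{eq:mart} and Minkowski's inequality give $\E|E_s|^2\le C\beta_s^2$.

Let $h_s:\mathbb R\to\mathbb R$ interpolate linearly the points $P_s(u)$, $u\ge0$, whose first coordinate is at most $2k$, and let it be constant on each side of $[0,2k]$. It is $1$-Lipschitz, and
\[
\big|P_s^{(2)}(k)-h_s(P_s^{(1)}(k))\big|\le\big(P_s^{(1)}(k)-2k\big)_+.
\]
The right side is zero if $q_s=1$. Otherwise it equals $k2^{-s}(X-2m_s)_+$ with $X\sim\mathrm{Bin}(k,q_s)$. Since $(X-2m_s)_+\le(X-m_s)^2/(4m_s)$ and $\E(X-m_s)^4\le4m_s^2$, its second moment is at most $\beta_s^2$. Define the $1$-Lipschitz function
\[
\psi_s(x)=h_s\big(k-x-O_s^{(1)}\big)+O_s^{(2)}.
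\]
Solving the first coordinate of Eq.~\eqref{eq:decomp} for $P_s^{(1)}(k)$ and substituting into the second yields
\begin{equation}\label{eq:approx}
\E\big|g_j(\theta)-Z^{(2)}-\psi_s(Z^{(1)})\big|^2\le C\beta_s^2.
\end{equation}
From now on $Z(\theta)$, $z_s(\theta)$, $\zeta_s(\theta)$ and $\psi_s(\theta)$ denote the $n$-tuples of these objects over $j$. Tuples of functions act coordinatewise.

\textbf{Step 3: finite approximations.} Let $(F,R)$ be either $(\psi_s,R_s)$ or $(\zeta_s,R_s\cup R_s')$. Let $\Lambda_j(\theta)$ count the members of $R$ in the $j$th extended ordered set, up to and including the $2m_s$th member of $R_0$. Each member of $R$ lies in $R_0$ with probability at least $1/(2m_s)$. So $\Lambda_j$ is a sum of $2m_s$ geometric variables of mean at most $2m_s$, and $\E\Lambda_j^4\le C2^{8s}$.

The sets $R_r$ are nested. Hence, given the labels, these $\Lambda_j$ arms with their order and signs determine $F_j$, and $|F_j|\le C2^sk\Lambda_j$. In particular $F_j\one\{\Lambda_j\le H\}$ is determined by the $j$th list of Step 1 for the set $R\cap[N]$.

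For $l\ge0$ take $H=2^{6s+l}$ and $\sqrt\epsilon=2^{-8s-2l}$. Let $F^{[l]}(\theta)$ be the tuple $(F_j\one\{\Lambda_j\le H\})_j$ evaluated at the net point of $\theta$. In root mean square, truncation costs at most $C2^sk(\E\Lambda_j^4)^{1/2}/H$, and moving to the net point costs at most $C2^skH\sqrt\epsilon$. Thus, for each fixed $\theta$,
\begin{equation}\label{eq:net}
\E\|F(\theta)-F^{[l]}(\theta)\|_n^2\le Ck^24^{-s-l}\le C\beta_s^24^{-l}.
\end{equation}
For fixed labels, $F^{[l]}$ takes at most $\exp(C|R\cap[N]|(s+l+1))$ values, and $\E|R\cap[N]|\le2^{s+1}N/k$.

Write $\tilde\psi_s^\theta=\psi_s^{[0]}(\theta)$. This is a tuple of $1$-Lipschitz functions that does not depend on $U'$. Write $\delta_{s,l}=\zeta_s^{[l]}-\zeta_s^{[l-1]}$, with $\zeta_s^{[-1]}=0$. By Eq.~\eqref{eq:net}, $z_s=\sum_l\E'\delta_{s,l}$ almost surely. By Eqs.~\eqref{eq:approx} and \eqref{eq:net}, the quantity
\[
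\Xi(\theta)=\sum_{s\ge0}\frac{\|g(\theta)-Z^{(2)}(\theta)-\tilde\psi_s^\theta(Z^{(1)}(\theta))\|_n^2+\sum_{l\ge0}2^l\,\E'\|\delta_{s,l}(\theta)\|_n^2}{(s+1)^2\beta_s^2}
\]
has expectation at most $\kappa^2/2$ for a universal $\kappa\ge1$. Let $\Theta_U=\{\theta:\Xi(\theta)\le\kappa^2\}$. It depends only on $U$, and it contains each fixed $\theta$ with probability at least $1/2$.

The maximizer of $\mathcal X$ is independent of $U$, and the maximum is nonnegative by the symmetry $b\mapsto-b$. Since $\E|\mathcal X_\theta|\le k$ for every $\theta$,
\begin{equation}\label{eq:good}
\E\max_\Theta\mathcal X_\theta\le2\,\E\big(\max_{\Theta_U}\mathcal X_\theta\big)_+\le2k+2\,\E\max_{\Theta_U}\mathcal X_\theta,
\end{equation}
where a maximum over the empty set is $0$.

\textbf{Step 4: Gaussian comparison.} Fix $U$ and put $\lambda_s=\kappa(s+1)\beta_s$. If $\theta,\theta'\in\Theta_U$ satisfy $\tilde\psi_r^\theta=\tilde\psi_r^{\theta'}$, the Lipschitz property gives
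\[
\|g(\theta)-g(\theta')\|_n\le\sqrt2\,\|Z(\theta)-Z(\theta')\|_n+2\lambda_r.
\]
Let $s$ be the first level at which $\tilde\psi_s^\theta\ne\tilde\psi_s^{\theta'}$. Use $\lambda_{s-1}\le2\lambda_s$ if $s\ge1$, and $|g_j|\le k$ if $s=0$. In both cases
\begin{equation}\label{eq:incr}
\|g(\theta)-g(\theta')\|_n^2\le4\|Z(\theta)-Z(\theta')\|_n^2+32\lambda_s^2.
\end{equation}
If there is no such level, the last term can be dropped, since $\lambda_r\to0$.

Take a standard Gaussian $\bar\gamma\in\mathbb R^{2n}$ and independent standard Gaussians $\gamma_{s,\psi}$, one for each level $s$ and each value $\psi$ of $\tilde\psi_s^\theta$. Define
\[
\mathcal Y_\theta=2n^{-1/2}\ip{\bar\gamma}{Z(\theta)}+4\sum_{s\ge0}\lambda_s\gamma_{s,\tilde\psi_s^\theta}.
\]
By Eq.~\eqref{eq:incr}, $\E(\mathcal X_\theta-\mathcal X_{\theta'})^2\le\E(\mathcal Y_\theta-\mathcal Y_{\theta'})^2$ on $\Theta_U$. For centered Gaussian processes, the Sudakov--Fernique inequality \cite{vershynin} turns this into $\E\max_{\Theta_U}\mathcal X_\theta\le\E\max_{\Theta_U}\mathcal Y_\theta$.

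The largest square among $m$ standard Gaussians, independent or not, has mean at most $4\ln m+2$. By the count in Step 3, the second part of $\mathcal Y$ has expected maximum at most $C\sum_s\lambda_s\sqrt{(s+1)\nu_s}$, where $\nu_s=1+\E'|(R_s\cup R_s')\cap[N]|$.

For the first part, let $\hat\theta$ maximize $\ip{\bar\gamma}{Z(\theta)}$ over $\Theta_U$. It is independent of $U'$, so $\E\|\delta_{s,l}(\hat\theta)\|_n^2\le2^{-l}\lambda_s^2$ by the definition of $\Theta_U$. Given $U'$, each nonzero value $\delta$ of $\delta_{s,l}$ yields a standard Gaussian $n^{-1/2}\ip{\bar\gamma}{\delta}/\|\delta\|_n$. Cauchy--Schwarz over $(\bar\gamma,U')$ and the count in Step 3 give
\[
\E\,n^{-1/2}\big|\ip{\bar\gamma}{\delta_{s,l}(\hat\theta)}\big|\le C2^{-l/2}\lambda_s\sqrt{(s+l+1)\nu_s}.
\]
Summing over $l$ and $s$ bounds the first part by $C\sum_s\lambda_s\sqrt{(s+1)\nu_s}$ as well. Finally, average over $U$ and use $\E\nu_s\le3\cdot2^sN/k$:
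\[
\E\max_{\Theta_U}\mathcal X_\theta\le C\sqrt{kN}\sum_{s\ge0}(s+1)^{3/2}2^{-s/4}\le C\sqrt{kN}.
\]
Together with Eq.~\eqref{eq:good}, this proves Eq.~\eqref{eq:goal}.
\end{proof}

We now return to the model of \cite{yuan}, in which arm $i$ is available independently with probability $a_i\in(0,1]$. Let $\tau$ be the largest number in $(0,1]$ with $\sum_i\min(a_i,\tau)\le k$, and define
\[
x_i=\min(a_i,\tau),\qquad\omega(y)=\min(y,\sqrt y),\qquad\Psi=\sum_{i=1}^N\omega(x_iT).
\]
The vector $x$ spreads $k$ plays as evenly as availability allows. We always have $\Psi\le\sqrt{kNT}$, and $\Psi$ can be much smaller. For example, $a_i=\min\{1,(2k/i)^3\}$ gives $\Psi=\bigO(k\sqrt T)$ for every $N$.

\begin{theorem}\label{thm:ind}
Under independent availability, Algorithm~\ref{alg} with Rule C satisfies $R_T\le200\,\Psi$ for every $a$, $T$ and loss sequence. Conversely, for every $T$ and every $a$ with $\sum_ia_i\ge2k$, every algorithm has $R_T\ge c\,\Psi$ for some loss sequence, even if it knows $a$.
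\end{theorem}

\begin{proof}
\textbf{Upper bound:} Each round has regret at most $\min(k,\sum_ia_i)=\sum_ix_i\le\Psi$. If $\tau T\le1$, then $\Psi=T\sum_ix_i$ and we are done. Assume $\tau T>1$ and let $J=\{i:a_i>\tau\}$. If $J\neq\emptyset$, then $kT=\sum_ix_iT\le\sqrt{\tau T}\,\Psi$ and $|J|\sqrt{\tau T}\le\Psi$. Hence $\sqrt{k|J|T}\le\Psi$. For $n\le T$ we get
\[
A_n:=\sqrt{k|J|n}+\sum_{i\notin J}\omega(a_in)\le2\Psi\sqrt{n/T},
\]
because $\omega(y)/\sqrt y$ is nondecreasing.

We bound both terms of Eq.~\eqref{eq:phase} through $A_n$. First, $\hat V\le\sqrt{k|J|}+\sum_{i\notin J}\sqrt{\hat a_i}$. Since $n\hat a_i$ is a nonnegative integer, $\E\sqrt{n\hat a_i}\le\omega(a_in)$. Thus $\sqrt n\,\E\hat V\le A_n$.

Second, let $\delta=\hat a-a$, fix $\sigma$, and consider the product law with marginals $a+\lambda\delta$ for $\lambda\in[0,1)$. Under this law let $y_i=\Prob(i\in\tp_\sigma(S\cup\{i\}))$. The derivative of the selection probabilities in the $i$th marginal is $\E[\one_{\tp_\sigma(S\cup\{i\})}-\one_{\tp_\sigma(S\setminus\{i\})}]$, which has $\ell_1$ norm at most $2y_i$. Moreover,
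\[
(1-\lambda)\sum_ia_iy_i^2\le\sum_i(a_i+\lambda\delta_i)y_i\le k.
\]
Apply Cauchy--Schwarz on $J$ and integrate over $\lambda$ to get
\[
\Delta\le2\sum_{i\notin J}|\delta_i|+4\Big(k\sum_{i\in J}\delta_i^2/a_i\Big)^{1/2}.
\]
Since $\E\delta_i^2\le a_i/n$ and $\E|\delta_i|\le2a_i$, we have $n\,\E\Delta\le4A_n$. A phase therefore costs at most $28A_n$. Including the first round, $R_T\le\Psi+56\Psi/(1-2^{-1/2})\le200\Psi$.

\textbf{Lower bound:} We draw mean losses in $[1/4,3/4]$ from a prior, draw independent Bernoulli losses with these means, and compare with the policy that ranks by mean. It suffices to bound this average regret from below.

Let $n_i$ be the number of plays of arm $i$. We use the change of measure from \cite{auer}. If two environments differ only in the mean of arm $i$, by $\epsilon$, then the chain rule and Pinsker's inequality bound the total variation distance between their histories by
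\begin{equation}\label{eq:tv}
2\epsilon\sqrt{\E n_i},
\end{equation}
with the expectation taken in either environment. Now let $J=\{i:a_i>16\tau\}$. Since $\Psi\le\sum_{i\notin J}\omega(a_iT)+|J|\omega(\tau T)$, one of the following cases holds.

\emph{Case 1: $\sum_{i\notin J}\omega(a_iT)\ge\Psi/2$.} We have $\sum_{i\notin J}a_i\le16\sum_ix_i=16k$. Make each $i\notin J$ a \emph{test} arm independently with probability $1/160$. A test arm has mean $1/2\pm\epsilon_i$ with an independent uniform sign, where $\epsilon_i=\frac18\min\{1,(a_iT)^{-1/2}\}$. All other arms are \emph{neutral}, with mean $1/2$. Let $\mathcal E_t$ be the event that $S_t$ contains at most $k$ test arms and at least $k$ neutral arms.

Condition on $i$ being an available test arm. By Markov's inequality, $k$ or more other test arms are available with probability at most $1/10$. The number of available neutral arms is a sum of independent indicators with mean $k-1+m$, where $m\ge0.9k$. Its variance is at most $k+m\le3m^2$. By Cantelli's inequality it is at least $k$ with probability at least $1/4$. So $\mathcal E_t$ has conditional probability at least $1/8$.

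The regret of a round, measured in mean losses, is nonnegative. On $\mathcal E_t$ it equals the sum of $\epsilon_i$ over the available test arms on which the learner errs, by playing one with a positive sign or omitting one with a negative sign. Condition on the set of test arms, on $S_t$, and on all signs but that of $i$. By Eq.~\eqref{eq:tv}, the two laws of the history are within distance $4\epsilon_i\sqrt{a_iT}\le1/2$. The learner thus errs on $i$ with probability at least $1/4$. The average regret is at least $cT\sum_{i\notin J}a_i\epsilon_i\ge c\Psi$.

\emph{Case 2: $|J|\omega(\tau T)\ge\Psi/2$.} Concavity of $\omega$ gives $\Psi\ge\sum_i(x_i/\tau)\omega(\tau T)=k\omega(\tau T)/\tau$. Hence $\tau|J|\le k\le2\tau|J|$, and $a_i\ge8k/|J|$ on $J$. Make each $i\in J$ \emph{good} independently with probability $\rho_i=k/(2|J|a_i)\le1/16$. Good arms have mean $1/2-\epsilon$, where $\epsilon=\frac1{16}\min\{1,\sqrt{|J|/(kT)}\}$. All other arms have mean $1/2$.

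On average $k/2$ good arms are available in a round. Given that one of them is available, Markov's inequality shows that fewer than $k$ others are with probability at least $1/2$. The comparator therefore makes at least $kT/4$ plays of good arms in expectation.

For the learner, let $\nu_i=\E[n_i\mid i\text{ is not good}]$, so that $\sum_{i\in J}\nu_i\le16kT/15$. Since $S_t$ is independent of the history, Eq.~\eqref{eq:tv} and Jensen's inequality give $\E[n_i\mid i\text{ is good}]\le\nu_i+2\epsilon a_iT\sqrt{\nu_i}$. The learner's expected number of plays of good arms is then at most
\[
\sum_{i\in J}\rho_i\nu_i+\frac{\epsilon kT}{|J|}\sum_{i\in J}\sqrt{\nu_i}\le\frac{kT}{15}+\epsilon kT\sqrt{\frac{16kT}{15|J|}}\le\frac{2kT}{15}.
\]
The average regret is at least $\epsilon kT/10=|J|\,\omega(kT/|J|)/160\ge|J|\,\omega(\tau T)/160\ge c\Psi$.
\end{proof}

\section{Conclusion and Future Work}

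Selecting $k$ candidates under unknown i.i.d.\ availability has the same minimax regret, up to a universal constant, as selecting them from a catalog that is always in stock. Under independent availability with at least $2k$ items in stock on average, the optimal regret for each availability vector has order $\Psi$, and one algorithm attains it without knowing the vector.

Our guarantees concern expected regret against oblivious losses, and we have not optimized the constants. We leave open the optimal rate for each individual correlated distribution, and for independent availability with $\sum_ia_i<2k$. Lowering the per-round cost to nearly linear in $N$ and testing the method on recommendation data are natural next steps.

\end{document}
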